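# Tight Worst-Case Bounds on the Parallel Time of Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou, Chung and Lu showed that the firing rate of a simple integrate-and-fire *spiking neural network (SNN)* solves a consistent system $Ax=b$ in $O(\kappa n/\epsilon)$ parallel steps. Here $n$ is the number of neurons, $\kappa$ is the condition number of $A^\intercal A$, and $\epsilon$ is the relative error. They also found that the network seeks a solution of least $\ell_1$ norm. We determine how far these results can be improved in the worst case, for $n$, $\kappa$ and $1/\epsilon$ above absolute constants.

With the best threshold and time step, the simple SNN takes $\Theta(\kappa\sqrt n/\epsilon)$ steps for linear systems and $\Theta(\kappa n/\epsilon^2)$ steps for $\ell_1$ minimization. The first bound is attained even at threshold zero. The second lower bound survives time-varying spike strength, leak and averaging, provided that spikes stay small relative to the threshold and the input does not saturate the neurons.

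For arbitrary neurons whose output is a firing rate, the limits are $\Omega(\sqrt{\kappa n}/\epsilon)$ and $\Omega(\sqrt\kappa\, n/\epsilon)$. We attain the first with the original synapses and neurons made of a linear filter and a threshold. We attain the second with digital neurons when $\log(\kappa/\epsilon)=O(\sqrt n)$.

## 1 Introduction

An integrate-and-fire neuron accumulates its input and emits a spike when its potential passes a threshold. Barrett, Denève and Machens [BDM13] observed that the firing rates of a network of such neurons can be predicted from a quadratic program. Chou, Chung and Lu [CCL17] then treated the network as an algorithm. Their *simple SNN* updates the potentials $u$ from the spikes $s$ by

$$u_{t+1}=u_t-A^\intercal As_t+A^\intercal b\,\Delta t .$$

When the threshold is the largest eigenvalue $\lambda_{\max}$ of $A^\intercal A$, they showed that the firing rate solves $Ax=b$ in $O(\kappa n/\epsilon)$ steps. They also discovered a dual space, in which spikes imitate the projection step of a gradient method for $\ell_1$ minimization.

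For $\ell_1$ minimization they state a *continuous* time proportional to $1/\epsilon$, with the spike strength left free. Continuous time does not charge for replacing one spike by many weak ones, whereas a machine pays for every step and every spike. This raises two questions.

- How many steps does the simple SNN need when it is tuned as well as possible?
- How much of this cost comes from the integrate-and-fire neuron, and how much from reporting the answer as a firing rate?

For the first question we prove matching upper and lower bounds in all three parameters. In particular, the number of steps for $\ell_1$ minimization is quadratic in $1/\epsilon$, already with a constant number of neurons. For the second, we show that the optimal time for linear systems has $\sqrt{\kappa n}$ in place of $\kappa n$, and that changing the neuron alone suffices to reach it.

### 1.1 Related works

The published version [CCL19] of [CCL17] proves convergence for $\ell_1$ minimization in continuous time $O(n^3/\epsilon^2)$. It assumes regularity conditions on $A$, and both the spike strength and the hidden constant depend on $A$. It asks for sharper bounds and for a comparison of parallel time complexities. Earlier, Hu, Genkin and Chklovskii [HGC12] proposed essentially the same network and proved an $O(1/t)$ residual bound. Tang, Lin and Davies [TLD17] proved convergence, without a rate, of a related network for LASSO. We know of no earlier matching bounds in $n$, $\kappa$ and $\epsilon$ for these networks.

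In the dual space the simple SNN is a subgradient method. The energy estimate in Theorem 4.1 is a version of the standard primal recovery argument for such methods [NO09]. The classical $\epsilon^{-2}$ oracle lower bounds [NY83] concern the objective value and need dimension of order $\epsilon^{-2}$. Theorem 4.3 concerns the primal output and gives the factor $\kappa n$ for all large $n$, independently of $\epsilon$.

We borrow several tools. The potential in Lemma 1 adapts one that Long and Narayanan [LN19] used for a chip-firing game, in the tradition of [GO80]. We add a threshold and an input. The "ping-pong" oscillation in our lower bounds is a known pathology of spiking networks [BMD13]. Theilman and Aimone [TA25] gave spiking neurons an extra integrator to remove a steady-state bias, and evaluated the resulting linear solver experimentally. Our optimal solver combines that idea with a noise-shaping filter of Güntürk [Gün03]. Our digital network runs the primal-dual iteration of [CP11].

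### 1.2 Paper structure

Section 2 defines the models and states the results. Sections 3 and 4 treat the simple SNN on linear systems and on $\ell_1$ minimization. Section 5 treats other neurons. The longer calculations are in the appendices.

## 2 Preliminaries

Throughout, $A$ is a real matrix with $n$ columns, $b\neq0$ lies in its range, and $\|\cdot\|$ is the Euclidean norm. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme nonzero eigenvalues of $A^\intercal A$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Define $\sigma_\eta(a)=\mathbf 1_{a>\eta}-\mathbf 1_{a<-\eta}$, applied entrywise.

### 2.1 The simple SNN model

We write the dynamics in terms of the dual vector $v_t$. The potentials are $u_t=A^\intercal v_t$.

**Definition 1 (simple SNN [CCL17]).** *Given a threshold $\eta\ge0$ and a time step $\Delta t>0$, let $v_0=0$ and*

$$s_t=\sigma_\eta(A^\intercal v_t),\qquad v_{t+1}=v_t-As_t+b\,\Delta t .$$

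*The net spike count is $S_L=\sum_{t<L}s_t$, and the firing rate is $\hat x_L=S_L/(L\Delta t)$.*

Summing the updates gives

$$b-A\hat x_L=\frac{v_L}{L\Delta t}.\tag{1}$$

A constant spike strength $\alpha$ amounts to replacing $(\eta,\Delta t)$ by $(\eta/\alpha,\Delta t/\alpha)$, so Definition 1 covers it. Dividing $A$ and $b$ by $\sqrt{\lambda_{\max}}$ and $\eta$ by $\lambda_{\max}$ changes no spike. We therefore take $\lambda_{\max}=1$ when proving upper bounds.

**Definition 2 (rate-coded network).** *A rate-coded network is any process that emits vectors $s_t\in\{0,\pm1\}^n$ and outputs $\hat x_L=S_L/(L\Delta t)$ for some $\Delta t>0$. It is **local** if neuron $i$ sees only its own synaptic inputs $(A^\intercal b\,\Delta t-A^\intercal As_t)_i$ and the numbers $n,\lambda_{\min},\lambda_{\max},\|b\|,\epsilon$.*

### 2.2 Computational problems

**Problem 1 (linear system).** *Find $x$ with $\|Ax-b\|\le\epsilon\|b\|$.*

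This is the $A^\intercal A$-norm error used in [CCL17].

**Problem 2 ($\ell_1$ minimization).** *Let $\mathbf{OPT}=\min\{\|x\|_1:Ax=b\}$. Find $x$ with $\|Ax-b\|\le\epsilon\|b\|$ and $\|x\|_1\le(1+\epsilon)\mathbf{OPT}$.*

We call such an $x$ an *$\epsilon$-solution*. This is the notion of approximation in [CCL19].

### 2.3 Our results

**Theorem 2.1 (informal).** *For $n$, $\kappa$ and $1/\epsilon$ above absolute constants, the worst-case numbers of steps are as in Table 1.*

| | [CCL17] | Simple SNN, best parameters | Best rate-coded network |
|---|---|---|---|
| Linear system | $O(\kappa n/\epsilon)$ | $\Theta(\kappa\sqrt n/\epsilon)$ | $\Theta(\sqrt{\kappa n}/\epsilon)$ |
| $\ell_1$ minimization | continuous time only | $\Theta(\kappa n/\epsilon^2)$ | $\Theta(\sqrt\kappa\,n/\epsilon)$ if $\log(\kappa/\epsilon)=O(\sqrt n)$ |

Table 1: Parallel time on instances with at most $n$ columns and condition number at most $\kappa$.

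The upper bounds need no regularity condition on $A$. Each lower bound uses one instance, depending on $n$, $\kappa$ and $\epsilon$, and holds even if the parameters are tuned to that instance.

We also find the exact $\ell_1$ guarantee at a fixed threshold.

**Theorem 2.2 (informal).** *For $\eta>\lambda_{\max}/2$ and small $\Delta t$, the worst-case value of $\|\hat x_L\|_1/\mathbf{OPT}$ is $2\eta/(2\eta-\lambda_{\max})$. At the threshold $\eta=\lambda_{\max}$, it is $2$.*

## 3 Warm-up: The time to solve a linear system

The first theorem removes the threshold condition of [CCL17] and saves a factor $\sqrt n$. The second shows that the first is tight at every threshold.

**Theorem 3.1.** *Let $\eta\ge0$ and $\Delta t=\sqrt{\lambda_{\min}}/(2\|b\|)$. For every $L\ge1$,*

$$\|A\hat x_L-b\|\le12\Big(1+\frac{\eta}{\lambda_{\max}}\Big)\frac{\kappa\sqrt n}{L}\,\|b\| .$$

**Theorem 3.2.** *Let $\kappa\ge4$, $0<\epsilon\le1/30$ and $n=6k+2$ with $k\ge1$. There are an invertible matrix $A$, with equal column norms and condition number $\kappa$, and a vector $b$ such that the following holds for all $\eta\ge0$ and $\Delta t>0$. If a convex combination of $s_0/\Delta t,\dots,s_{L-1}/\Delta t$ solves Problem 1, then*

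$$L\ge\frac1{1100}\Big(1+\frac{\eta}{\lambda_{\max}}\Big)\frac{\kappa\sqrt n}{\epsilon}.$$

Thus discarding early spikes or reweighting them does not help.

### 3.1 Proof of the upper bound

By (1) it suffices to bound $\|v_L\|$. At a low threshold, spikes can increase $\|v_t\|^2$, so the argument of [CCL17] does not apply. We use $\langle v_t,v_{t+1}\rangle+\eta\|s_t\|_1$ instead. Only the input can increase this quantity.

**Lemma 1.** *Let $\lambda_{\max}=1$ and $\eta\ge0$. If $b\,\Delta t=Ax$ for some $\|x\|\le1/2$, then $\|v_t\|\le6(1+\eta)\sqrt{\kappa n}$ for all $t$.*

**Proof:** See Appendix A.1. ■

**Proof of Theorem 3.1:** Apply Lemma 1 with $x=\Delta t\,A^\dagger b$, and substitute into (1). ■

### 3.2 Proof of the lower bound

Let $\delta=\kappa^{-1/2}\le1/2$, and consider two nearly identical neurons given by

$$B=\begin{pmatrix}1&1\\ \delta&-\delta\end{pmatrix},\qquad BB^\intercal=\mathrm{diag}(2,2\delta^2).$$

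Under a weak input, a high threshold keeps this pair silent, and a low threshold locks it into an oscillation. Either way, its spikes reveal almost nothing about the second neuron's input.

**Lemma 2.** *Suppose the first neuron of $B$ is charged by $\gamma>0$ per step and the second by some $\gamma'\in[0,\gamma]$. On the steps with $\gamma t\le\max\{\eta,1/4\}$, the spike train is one of at most two sequences, and these do not depend on $\gamma'$.*

**Proof:** See Appendix A.2. ■

**Proof of Theorem 3.2:** Let $A$ be the direct sum of $3k+1$ copies of $B$, and let $w=10\epsilon/\sqrt k$. One block has input $(0,1)$. For each $j\in\{0,1,2\}$, a group of $k$ blocks has input $w\cdot(\delta(2-j/2),\ j/2)$. Then $\|b\|^2\le1+6kw^2\le2$, so a solution $x$ of Problem 1 has residual at most $2\epsilon$.

Let $x$ be a convex combination as in the statement. Since $\|x\|_\infty\le1/\Delta t$, the first block forces $2\delta/\Delta t\ge1-2\epsilon$. Hence $\Delta t\le4\delta$.

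In group $j$, the two neurons are charged by $\gamma$ and $(1-j/2)\gamma$ per step, where

$$\gamma=2\delta w\Delta t\le\frac{80\epsilon}{\kappa\sqrt k}.$$

Suppose $\gamma L\le\max\{\eta,1/4\}$. By Lemma 2, two of the three groups have the same spike train, so $x$ agrees on them. Their inputs differ by at least $w/2$ per block. The squared residual is then at least $kw^2/8>4\epsilon^2$, a contradiction.

So $L>\max\{\eta,1/4\}/\gamma$. The theorem follows from $\lambda_{\max}=2$, $\max\{\eta,1/4\}\ge\frac29(1+\eta/2)$ and $k\ge n/8$. ■

## 4 $\ell_1$ minimization and a barrier in the dual world

We first bound the $\ell_1$ norm of the firing rate. We then give an instance on which this bound yields the optimal number of steps, even among networks whose parameters vary over time.

### 4.1 The upper bound

Let $N_L=\sum_{t<L}\|s_t\|_1$ be the total number of spikes.

**Theorem 4.1.** *Let $\eta>\lambda_{\max}/2$ and $\Delta t\le\Delta_0:=\sqrt{\lambda_{\min}/n}\,/(2\|b\|)$. For every $L\ge1$,*

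$$\|\hat x_L\|_1\le\frac{N_L}{L\Delta t}\le\frac{2\eta}{2\eta-\lambda_{\max}}\,\mathbf{OPT}.\tag{2}$$

*If $0<\epsilon\le1$, $\eta=(1+1/\epsilon)\lambda_{\max}/2$ and $\Delta t=\Delta_0$, then $N_L\le L$, and $\hat x_L$ is an $\epsilon$-solution for all $L\ge24\kappa n/\epsilon^2$.*

**Proof:** Let $x$ be $\Delta t$ times an $\ell_1$ minimizer, and let $\beta=Ax=b\,\Delta t$. Since $\mathbf{OPT}\le\sqrt n\,\|A^\dagger b\|$, we have $\|x\|\le\|x\|_1\le1/2$.

The vector $s_t$ maximizes $\langle u_t,y\rangle-\eta\|y\|_1$ over $\|y\|_\infty\le1$. Also $\|As_t\|^2\le\|s_t\|_1$. Therefore

$$\begin{aligned}\|v_{t+1}\|^2-\|v_t\|^2&=2\langle u_t,x-s_t\rangle+\|\beta-As_t\|^2\\&\le2\eta(\|x\|_1-\|s_t\|_1)+\|s_t\|_1+2\langle\beta,v_{t+1}-v_t\rangle-\|\beta\|^2 .\end{aligned}$$

Summing over $t<L$ gives $(2\eta-1)N_L\le2\eta L\|x\|_1-\|v_L-\beta\|^2$, which implies (2).

For the stated parameters, the factor in (2) is $1+\epsilon$, so $N_L\le L$. By Lemma 1 and (1), the relative residual is at most $12(1+\eta)\kappa n/L$. Finally, $1+\eta\le2/\epsilon$. ■

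**Theorem 4.2.** *For every $\theta>1/2$ and $r<2\theta/(2\theta-1)$, there is an instance on which $\lim_L\|\hat x_L\|_1>r\cdot\mathbf{OPT}$ for $\eta=\theta\lambda_{\max}$ and all sufficiently small $\Delta t$.*

**Proof:** See Appendix B.1. ■

### 4.2 Scheduled networks and the lower bound

Theorem 4.1 pays one factor $1/\epsilon$ for weak spikes and another for the residual. One might hope to save a factor by starting with strong spikes and weakening them later. The following model allows this.

**Definition 3 (scheduled SNN).** *A schedule consists of spike strengths $\alpha_t>0$, time steps $\Delta_t\ge0$ and leak factors $\rho_t\in[0,1]$. Starting from $v_0=0$, let*

$$s_t=\sigma_1(A^\intercal v_t),\qquad v_{t+1}=\rho_t\,(v_t-\alpha_tAs_t+b\,\Delta_t).$$

*Let $R_\epsilon$ be the least $\ell_\infty$ norm of an $\epsilon$-solution. The schedule is **admissible** if $\alpha_t\lambda_{\max}\le1$ and $R_\epsilon\Delta_t\le\alpha_t$ for all $t$.*

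The first condition is the requirement $\eta\ge\lambda_{\max}$ of [CCL17], rescaled. The second says that the top firing rate $\alpha_t/\Delta_t$ is high enough to represent some $\epsilon$-solution. The schedule may be chosen with full knowledge of the instance and the trajectory.

**Theorem 4.3.** *Let $\kappa\ge8000$, $0<\epsilon\le10^{-5}$ and $n=3k+6$ with $k\ge10$. There is an instance with $5$ rows, $n$ columns and condition number at most $\kappa$ that has the following property. Spikes occur in more than $10^{-10}\kappa n/\epsilon^2$ of the first $L$ steps whenever*

1. *the firing rate $\hat x_L$ of a simple SNN, with any $\eta\ge0$ and $\Delta t>0$, is an $\epsilon$-solution; or*
2. *some nonnegative combination of $s_0,\dots,s_{L-1}$, produced by any admissible schedule, is an $\epsilon$-solution.*

With Theorem 4.1, this shows that the optimal number of steps and the optimal number of spikes are both $\Theta(\kappa n/\epsilon^2)$.

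### 4.3 The hard instance

Let $\delta^2=8000/(k\kappa)$, so that $k\delta^2\le1$. Let $\gamma=14\epsilon$ and $\mu=200\epsilon$. The columns of $A$ and the vector $b$ are listed below. Each of the columns $c$, $o$ and $o'$ appears $k$ times.

| Row | $a_1$ | $a_2$ | $d_1$ | $d_2$ | $c$ | $o$ | $f_1$ | $f_2$ | $o'$ | $b$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | $2$ | $-1$ | $3$ | $-4$ | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | $\delta$ | $\delta$ | $(1-2\mu)\delta$ | $(1-2\mu)\delta$ | 0 | $\delta/2$ | 0 | 0 | 0 | 1 |
| 3 | 0 | 0 | $\mu\delta$ | $\mu\delta$ | $\delta$ | 0 | 0 | 0 | 0 | $\gamma$ |
| 4 | 0 | 0 | 0 | 0 | 0 | 0 | $30$ | $-30$ | 0 | 0 |
| 5 | 0 | 0 | 0 | 0 | 0 | 0 | $2\delta$ | 0 | $\delta/2$ | 1 |

Rows 1–3 and rows 4–5 form two independent blocks. For $y\in\mathbb R^5$, the columns $a_1,a_2,c,o,f_2,o'$ give

$$\|A^\intercal y\|^2\ge y_1^2+y_4^2+\tfrac{k\delta^2}{4}\,(y_2^2+y_3^2+y_5^2).$$

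Also $900\le\lambda_{\max}\le\operatorname{tr}(A^\intercal A)\le2000$. So the condition number is at most $8000/(k\delta^2)=\kappa$.

**Lemma 3.** *Every $\epsilon$-solution $x$ is positive on some copy of $c$ and has $x_{f_1}\ge1/(3\delta)$.*

**Proof:** See Appendix B.2. ■

The second block rules out low thresholds by falling into an oscillation.

**Lemma 4.** *In a simple SNN with $\eta<100$ and $\Delta t\le3\delta$, the net spike counts always satisfy $|S_{f_1}|\le|S_{f_1}-S_{f_2}|$.*

**Proof:** See Appendix B.3. ■

### 4.4 Proof of the lower bound

The main obstruction is in the first block. Write its dual vector as $(p,\ h/\delta,\ g/\delta)$. The neurons $c$ fire positively only after $g$ climbs above $1$, and each spike of a *decoy* $d_1$ or $d_2$ pushes $g$ down. The neurons $a_1$ and $a_2$ can fire without a decoy only in a corridor $|p|=O(\epsilon)$. A strong spike throws the dual vector out of this corridor, and a weak spike permits little progress.

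**Lemma 5.** *Suppose $\alpha_t\le1/100$ and $\Delta_t\le3\delta\alpha_t$ for all $t$. Before any copy of $c$ fires a positive spike, there are more than $1/(48\gamma\mu\delta^2)$ steps in which $a_1$ or $a_2$ fires.*

**Proof:** Consider the steps before $g$ first exceeds $1$. We show that each of them preserves

$$|p|\le\tfrac1{10},\qquad0\le h\le2,\qquad g\ge-2,\tag{3}$$

and we bound the growth of

$$\Phi=g-\gamma h-2\gamma\delta^2|p| .$$

The leak preserves (3) and does not increase $\max\{\Phi,0\}$. So it suffices to study the update before the leak. Write $\alpha$ and $\Delta$ for the current parameters.

*Which neurons fire.* Put $e=\mu(g-2h)$, so that $|e|\le6\mu\le0.012$. The potentials of $d_1,a_1,a_2,d_2$ are

$$h+3p+e,\qquad h+2p,\qquad h-p,\qquad h-4p+e .\tag{4}$$

All four are within $0.42$ of $h$, so none of them fires negatively. The neurons $o$ have potential $h/2\le1$ and are silent. The neurons $c$ have potential $g$, so they fire only if $g<-1$, and then negatively.

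Let $n_a$ count the spikes of $a_1,a_2$, and let $n_d$ count those of $d_1,d_2$. Let $q\in[-5,5]$ be the sum of the row 1 entries of the neurons that fire. The update is

$$\begin{aligned}p'&=p-\alpha q,\\ h'&=h+\delta\Delta-\delta^2\alpha\,(n_a+(1-2\mu)n_d),\\ g'&=g+\gamma\delta\Delta-\mu\delta^2\alpha\,n_d+k\delta^2\alpha\,\mathbf 1_{g<-1}.\end{aligned}$$

If $p>6\mu$, the list (4) is decreasing. The neurons that fire then form an initial segment, and $q\in\{0,3,5,4\}$. If $p<-6\mu$, the list is increasing, they form a final segment, and $q\in\{0,-4,-5,-3\}$. Hence

$$|p|>6\mu\quad\Longrightarrow\quad pq\ge0,\ \text{ and }\ n_d\ge1\text{ whenever }n_a\ge1.\tag{5}$$

*The bounds (3) persist.* The coordinate $p$ moves by at most $1/20$. By (5), it can move away from zero only when $|p|\le6\mu$. So $|p'|\le1/10$.

The coordinate $h$ moves by at most $1/100$. If $h\le1/2$, none of the four neurons fires, and $h'\ge h$. If $h\ge3/2$, all four fire, and $h'\le h$ because $\Delta\le3\delta\alpha$. So $0\le h'\le2$.

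If $g\ge-1$, then $g'\ge-2$. If $g<-1$, then $g\le g'<0$.

*The growth of $\Phi$.* If $g<-1$, then $\Phi'\le g'<0$. Otherwise the input cancels from $g-\gamma h$, and

$$\Phi'-\Phi=\delta^2\alpha\big(\gamma n_a+\gamma(1-2\mu)n_d-\mu n_d\big)-2\gamma\delta^2\big(|p'|-|p|\big).$$

There are three cases.

- If $n_a=n_d=0$, then $\Phi'=\Phi$.
- If $n_d\ge1$, then $\Phi'-\Phi\le\delta^2\alpha(4\gamma-\mu+10\gamma)\le0$.
- If $n_a\ge1$ and $n_d=0$, then $|p|\le6\mu$ by (5), and $q\in\{2,-1,1\}$. So $|p'|-|p|\ge\alpha-12\mu$, and
$$\Phi'-\Phi\le2\gamma\delta^2\alpha-2\gamma\delta^2(\alpha-12\mu)=24\gamma\mu\delta^2 .$$

Thus $\max\{\Phi,0\}$ starts at $0$ and grows only when $a_1$ or $a_2$ fires. Each increase is at most $24\gamma\mu\delta^2$, whatever the spike strength. When $g$ first exceeds $1$, (3) gives $\Phi>1-3\gamma>1/2$. ■

**Proof of Theorem 4.3:** In case 2, admissibility and Lemma 3 give $\alpha_t\le1/900$ and $\Delta_t\le3\delta\alpha_t$. By Lemma 3, some copy of $c$ has fired positively. By Lemma 5, the number of steps with a spike exceeds

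$$\frac1{48\gamma\mu\delta^2}=\frac{k\kappa}{134400\cdot8000\,\epsilon^2}\ge10^{-10}\,\frac{\kappa n}{\epsilon^2}.$$

In case 1, Lemma 3 gives $1/\Delta t\ge\hat x_{f_1}\ge1/(3\delta)$, so $\Delta t\le3\delta$. If $\eta<100$, then Lemma 4 and row 4 give $|\hat x_{f_1}|\le\epsilon\|b\|/30$, which contradicts Lemma 3. So $\eta\ge100$. The vector $v_t/\eta$ follows the constant schedule $\alpha_t=1/\eta$, $\Delta_t=\Delta t/\eta$, $\rho_t=1$, and Lemma 5 applies as before. ■

**Remark 1 (unit columns).** The unequal column norms are not essential. Scale the instance so that $\lambda_{\max}=1/2$. Replace each column $A_i$ by the two unit columns $(A_i,\pm\sqrt{1-\|A_i\|^2}\,e_i)$, and pad $b$ with zeros. Twins always fire together, so the new network simulates the old one with doubled spike strength. The value $\mathbf{OPT}$ is unchanged, and adding twin coordinates maps $\epsilon$-solutions to $\epsilon$-solutions. Both $n$ and the condition number at most double. So the $\Omega(\kappa n/\epsilon^2)$ bound also holds for matrices with unit columns.

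## 5 Beyond integrate-and-fire neurons

We now allow any neuron model. One obstruction remains: a single scale $1/(L\Delta t)$ must represent both the largest coordinate of the solution and many small ones.

**Theorem 5.1.** *Let $k\ge4$, $\kappa\ge2$ and $0<\epsilon\le1/24$. There are instances of condition number at most $\kappa$ on which every rate-coded network needs*

1. *$L>\sqrt{\kappa k}/(12\epsilon)$ for Problem 1, with $n=k+1$;*
2. *$L>\sqrt\kappa\,k/(24\epsilon)$ for Problem 2, with $n=2k+1$.*

**Proof:** For part 1, take $A=\mathrm{diag}(\delta,1,\dots,1)$ and $b=(1,w,\dots,w)$, where $\delta=\kappa^{-1/2}$ and $w=3\epsilon/\sqrt k$. The residual must be at most $2\epsilon$, so the first row forces $\Delta t\le2\delta$. The entries of $\hat x_L$ are multiples of $1/(L\Delta t)$. If this number is at least $2w$, each of the last $k$ rows has error at least $w$, and the residual is at least $3\epsilon$. Hence

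$$L>\frac1{2w\Delta t}\ge\frac{\sqrt k}{12\epsilon\delta}.$$

For part 2, take $\delta=2/\sqrt{k\kappa}$ instead, and append $k$ columns $(\delta/2)e_1$. The first row has squared norm in $[1/\kappa,1]$, and $\delta\cdot\mathbf{OPT}\le1+6\epsilon$. Let $M$ be the $\ell_1$ mass of an $\epsilon$-solution $x$ on the new columns. Then $\delta(x_1+M/2)\ge1-2\epsilon$ and $\delta(x_1+M)\le1+8\epsilon$. So $\delta x_1\ge1-12\epsilon\ge1/2$. Again $\Delta t\le2\delta$, and the same display applies. ■

### 5.1 An optimal network for linear systems

Let $\omega=1/(100\sqrt n)$ and $\Delta t=\sqrt{\lambda_{\min}}/(10\|b\|)$. Start from $u_0=r_0=0$, with $e_t=0$ for $t<0$, and run

$$\begin{aligned}m_t&=r_t+\omega u_t+\tfrac32e_{t-1}-\tfrac12e_{t-3},\qquad s_t=\sigma_{1/2}(m_t),\qquad e_t=m_t-s_t,\\ u_{t+1}&=u_t+(A^\intercal b\,\Delta t-A^\intercal As_t)/\lambda_{\max},\qquad r_{t+1}=r_t+\omega^2u_t .\end{aligned}\tag{6}$$

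This network is local and deterministic, and its only nonlinearity is the threshold. The integrator $r$ lets a neuron keep firing without holding $u$ near a threshold. The terms in $e$ turn the rounding error into a second difference, which the slow modes barely feel.

**Theorem 5.2.** *For every instance and every $L\ge1$, the network (6) satisfies*

$$\|A\hat x_L-b\|\le370\,\frac{\sqrt{\kappa n}}{L}\,\|b\| .$$

**Proof:** See Appendix C.1. ■

### 5.2 A network for $\ell_1$ minimization

With digital neurons, the same synapses also break the $\epsilon^{-2}$ barrier of Theorem 4.3.

**Theorem 5.3.** *For $0<\epsilon\le1/2$, there is a local rate-coded network whose firing rate is an $\epsilon$-solution at a prescribed step*

$$L=O\Big(\frac{\sqrt{\kappa n}}{\epsilon}\Big(\sqrt n+\log\frac\kappa\epsilon\Big)\Big).$$

**Proof:** See Appendix C.2. ■

This matches Theorem 5.1 when $\log(\kappa/\epsilon)=O(\sqrt n)$. We do not know whether the logarithm can be removed, or whether neurons as simple as (6) suffice.

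## References

[BDM13] D. G. Barrett, S. Denève, and C. K. Machens. Firing rate predictions in optimal balanced networks. In *NIPS*, 2013.

[BMD13] M. Boerlin, C. K. Machens, and S. Denève. Predictive coding of dynamical variables in balanced spiking networks. *PLoS Computational Biology*, 9(11), 2013.

[CCL17] C.-N. Chou, K.-M. Chung, and C.-J. Lu. Understanding the computational power of spiking neural network. Manuscript, January 2017.

[CCL19] C.-N. Chou, K.-M. Chung, and C.-J. Lu. On the algorithmic power of spiking neural networks. In *ITCS*, 2019. arXiv:1803.10375.

[CP11] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 2011.

[GO80] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30, 1980.

[Gün03] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56, 2003.

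[HGC12] T. Hu, A. Genkin, and D. B. Chklovskii. A network of spiking neurons for computing sparse representations in an energy efficient way. *Neural Computation*, 24, 2012. arXiv:1210.1530.

[LN19] J. Long and B. Narayanan. Diffusion on graphs is eventually periodic. *Journal of Combinatorics*, 10, 2019. arXiv:1704.04295.

[NO09] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19, 2009.

[NY83] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[TA25] B. H. Theilman and J. B. Aimone. Solving sparse finite element problems on neuromorphic hardware. arXiv:2501.10526, 2025.

[TLD17] P. T. P. Tang, T.-H. Lin, and M. Davies. Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475, 2017.

## A Lemmas for Section 3

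### A.1 Proof of Lemma 1

Let $D=\frac32\sqrt n$ and $R=\eta\sqrt n+D$. Since $v_{t+1}-v_t=A(x-s_t)$, both $v$ and $u$ move by at most $D$ per step. Since $v_t$ lies in the range of $A$, we have $\|v_t\|\le\sqrt\kappa\,\|u_t\|$.

Define $P_t=\langle v_t,v_{t+1}\rangle+\eta\|s_t\|_1$, so that $P_0=0$. Fix $t\ge1$, and write $u=u_t$, $s=s_t$ and $s'=s_{t-1}$. From $v_{t+1}-v_{t-1}=A(2x-s-s')$ we get

$$P_t-P_{t-1}=2\langle u,x\rangle-\sum_i\big(\phi_i(s_i)-\phi_i(-s_i')\big),\qquad\text{where }\phi_i(a)=u_ia-\eta|a| .$$

Each summand is nonnegative, because $s_i$ maximizes $\phi_i$ on $\{0,\pm1\}$. On the set $G=\{i:s_i=s'_i\ne0\}$, the summand equals $2|u_i|$.

If $i\notin G$, then neuron $i$ is either silent or has just crossed the threshold at which it fires. In both cases $|u_i|\le\eta+|(u_t-u_{t-1})_i|$. Hence $\|u\|\le R+\sum_{i\in G}|u_i|$, and

$$P_t-P_{t-1}\le\|u\|-2(\|u\|-R)=2R-\|u\| .$$

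So $P_t>P_{t-1}$ only if $\|v_t\|\le2R\sqrt\kappa$. In that case

$$P_t\le4\kappa R^2+2\sqrt\kappa\,RD+\eta n\le7\kappa R^2 .$$

By induction, $P_t\le7\kappa R^2$ for all $t$. Since $P_t\ge\|v_t\|(\|v_t\|-D)$, we conclude that

$$\|v_t\|\le D+\sqrt{7\kappa}\,R\le4\sqrt\kappa\,R\le6(1+\eta)\sqrt{\kappa n}.\qquad■$$

### A.2 Proof of Lemma 2

The potentials are

$$u_t=t\begin{pmatrix}\gamma\\ \gamma'\end{pmatrix}-\begin{pmatrix}1+\delta^2&1-\delta^2\\1-\delta^2&1+\delta^2\end{pmatrix}S_t .$$

The pair is silent until the first step $t_0$ with $\gamma t_0>\eta$. This settles the case $\eta\ge1/4$.

Suppose $\eta<1/4$. On the steps in question, the first term lies in $[0,1/4]^2$. All entries of the matrix are at least $3/4$. The spike $s_{t_0}$ is $(1,0)$ or $(1,1)$.

- If $s_{t_0}=(1,0)$, the count becomes $(1,0)$. Both neurons then fire negatively, and the count becomes $(0,-1)$. Both then fire positively, and the count returns to $(1,0)$.
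- If $s_{t_0}=(1,1)$, both neurons next fire negatively, and the count returns to $0$. Both then fire positively, because $\gamma't\ge\gamma't_0>\eta$.

In each case the train continues $(-1,-1),(1,1),(-1,-1),\dots$. So it is determined by $t_0$ and $s_{t_0}$, and $t_0$ does not depend on $\gamma'$. ■

## B Proofs for $\ell_1$ minimization

### B.1 Proof of Theorem 4.2

Fix a large $k$ and let $\eta=\theta(1+1/k)$. Put

$$c_0=\eta-\frac1{2k},\qquad c_1=\eta,\qquad c_i=\eta-\frac{i-3/2}{k}\quad(2\le i\le k).$$

In $\mathbb R^k\times\mathbb R\times\mathbb R$, let $b=(0,1,0)$, and take the columns

$$A_0=(0,\delta c_0,0),\qquad A_i=(e_i-\tfrac1k\mathbf 1,\ \delta c_i,\ 0)\quad(1\le i\le k),\qquad A_{k+1}=(0,0,\sqrt{1+1/k}).$$

For small $\delta$ we have $\lambda_{\max}=1+1/k$, so $\eta=\theta\lambda_{\max}$. Neuron $k+1$ never fires. Let $h$ be $\delta$ times the middle dual coordinate.

Say that the network is in *phase* $j\in\{0,\dots,k-1\}$ if neurons $j+1,\dots,k$ have equal counts and neurons $1,\dots,j$ have one spike more. Neuron $i\in\{1,\dots,k\}$ then has potential $j/k-\mathbf 1_{i\le j}+c_ih$, and neuron $0$ has potential $c_0h$.

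At $h=1$, the potential of neuron $j+1$ is $\eta$ if $j=0$, and $\eta+\frac1{2k}$ if $j\ge1$. The potentials of the other neurons in $\{0,\dots,k\}$ lie in $[\eta-1,\eta-\frac1{2k}]\subset(-\eta,\eta)$. So there is a neighborhood $U$ of $1$, independent of $\delta$, such that the following holds for $h\in U$:

- in phase $j\ge1$, exactly neuron $j+1$ fires;
- in phase $0$, neuron $1$ fires if and only if $h>1$, and no other neuron fires.

In phase $0$ with $0\le h\le1$, no neuron fires.

Let $\bar c=\frac1k\sum_{i=1}^kc_i=\eta-\frac{(k-1)^2}{2k^2}>0$, and take $\Delta t\le\delta\bar c$. The network is silent until $h\in(1,1+\delta\Delta t]$. It then runs a round in which neurons $1,\dots,k$ fire in order. During the round $|h-1|\le2(k+1)\eta\delta^2$, so $h\in U$ if $\delta$ is small. The round changes $h$ by $k\delta(\Delta t-\delta\bar c)\le0$. So the next round also starts with $h\in(1,1+\delta\Delta t]$, and the pattern repeats forever.

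Neuron $0$ never fires, and $h$ stays bounded. By (1), $\|\hat x_L\|_1\to1/(\delta\bar c)$. On the other hand, $\mathbf{OPT}\le1/(\delta c_0)$. Finally, $c_0/\bar c\to2\theta/(2\theta-1)$ as $k\to\infty$. ■

### B.2 Proof of Lemma 3

Let $\xi=\delta x$, and let $\xi^{\rm I}$ and $\xi^{\rm II}$ be its restrictions to the two blocks. An exact solution is given by $\xi_{a_1}=\frac13$, $\xi_{a_2}=\frac23$, $\xi_{f_1}=\xi_{f_2}=\frac12$, and the value $\gamma$ on one copy of $c$. So every $\epsilon$-solution satisfies

$$\|\xi\|_1\le2+\gamma+3\epsilon .\tag{7}$$

Since $\|b\|\le2$, it also satisfies each row up to $2\epsilon$.

Write $\xi_a,\xi_d,\xi_c,\xi_o$ for the sums of $\xi$ over the columns of each type. Rows 2 and 3 give

$$\xi_a+(1-2\mu)\xi_d+\tfrac12\xi_o\ge1-2\epsilon,\qquad\mu\xi_d+\xi_c\ge\gamma-2\epsilon .\tag{8}$$

Adding these shows that $\|\xi^{\rm I}\|_1\ge1+\gamma-4\epsilon$.

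Let $M$ be the $\ell_1$ mass of $\xi$ on the columns $o'$. Rows 4 and 5 give $|\xi_{f_1}-\xi_{f_2}|\le\epsilon$ and $2\xi_{f_1}+M/2\ge1-2\epsilon$. Hence $\|\xi^{\rm II}\|_1\ge1-3\epsilon+M/2$. By (7), $M/2\le10\epsilon$. So $2\xi_{f_1}\ge1-12\epsilon\ge2/3$, which is the second claim.

Suppose no copy of $c$ is positive. Adding twice the second inequality of (8) to the first gives $\|\xi^{\rm I}\|_1\ge1+2\gamma-6\epsilon$. Then (7) forces $\gamma\le12\epsilon$, which is false. ■

### B.3 Proof of Lemma 4

Let $h$ be $\delta$ times the fifth dual coordinate, and let $D=S_{f_1}-S_{f_2}$. The potentials of $f_1$, $f_2$ and $o'$ are $2h-900D$, $900D$ and $h/2$.

In one step, the input and $f_1$ together change $h$ by at most $5\delta^2\le k\delta^2/2$. When $|h|>2\eta$, the neurons $o'$ add $k\delta^2/2\le1/2$ in the direction of zero. Hence $|h|\le2\eta+1\le201$ at all times.

Until $f_1$ first fires, $D=0$ and $f_2$ is silent. That first spike has some sign $\sigma$, and it makes $D=S_{f_1}=\sigma$. Whenever $D=\pm1$, neuron $f_1$ fires $-D$ and neuron $f_2$ fires $D$, because $900-402>\eta$. This replaces $D$ by $-D$. So from then on $|D|=1$, while $S_{f_1}$ alternates between $\sigma$ and $0$. ■

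## C Proofs for the other neuron models

Throughout, $\lambda_{\max}=1$ and $C=A^\intercal A$.

### C.1 Proof of Theorem 5.2

Let $x=\Delta t\,A^\dagger b$, so that $\|x\|\le1/10$. Put $a_t=r_t+\omega u_t$ and $W_t=e_t+\frac12e_{t-1}$. By (6),

$$a_t-s_t=W_t-2W_{t-1}+W_{t-2}.$$

Let $y_t=\sum_{j<t}(x-a_j)$. Summing the identity above gives

$$\sum_{j<t}(x-s_j)=y_t+W_{t-1}-W_{t-2}.\tag{9}$$

Hence $u_t=C(y_t+W_{t-1}-W_{t-2})$ and $r_t=\omega^2C\big(\sum_{j<t}y_j+W_{t-2}\big)$. Define

$$P_t=\omega C^{1/2}y_t,\qquad R_t=\omega^2C\sum_{j<t}y_j-x,\qquad f_t=\omega W_{t-1}-\omega(1-\omega)W_{t-2}.$$

Then $a_t=x+R_t+C^{1/2}P_t+Cf_t$, and

$$\begin{pmatrix}P_{t+1}\\R_{t+1}\end{pmatrix}=M\begin{pmatrix}P_t\\R_t\end{pmatrix}-\begin{pmatrix}\omega C^{3/2}f_t\\0\end{pmatrix},\qquad M=\begin{pmatrix}I-\omega C&-\omega C^{1/2}\\ \omega C^{1/2}&I\end{pmatrix}.\tag{10}$$

*A norm for $M$.* Let $\mathcal N(P,R)^2=\|P\|^2+\langle P,C^{1/2}R\rangle+\|R\|^2$. With $G=R+C^{1/2}P$, this also equals $\|P\|^2-\langle P,C^{1/2}G\rangle+\|G\|^2$. Since $\|C\|\le1$, it defines a norm, and both $\|P\|$ and $\|G\|$ are at most $\frac2{\sqrt3}\mathcal N$.

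Along an eigenvector of $C$ with eigenvalue $\lambda$, the map $M$ acts on $X=(P,R)\in\mathbb R^2$, and

$$\det[X,MX]=\omega\sqrt\lambda\;\mathcal N(X)^2 .$$

So for $\lambda>0$ it multiplies $\mathcal N^2$ by its determinant, which is $1-\omega(1-\omega)\lambda\le e^{-\omega\lambda/2}$. For $\lambda=0$ it is the identity. Therefore $M$ does not increase $\mathcal N$, and

$$\mathcal N\big(M^j(\omega C^{3/2}f,0)\big)\le\omega\|f\|\max_{0\le\lambda\le1}\lambda^{3/2}e^{-\omega\lambda j/4}\le\omega\|f\|\min\{1,(\omega j/4)^{-3/2}\}.$$

The coefficients of $\|f\|$ on the right sum over $j\ge0$ to at most $\omega+12\le13$.

*Induction.* Suppose $\|e_j\|_\infty\le1/2$ for all $j<t$. Then $\|f_j\|\le\frac32\omega\sqrt n=0.015$ for all $j\le t$. Unrolling (10) from $(P_0,R_0)=(0,-x)$ gives

$$\mathcal N(P_t,R_t)\le0.1+13\cdot0.015<0.3 .$$

So $\|P_t\|\le0.35$ and $\|a_t\|\le0.1+0.35+0.015<1/2$. It follows that $\|m_t\|_\infty\le3/2$, and hence $\|e_t\|_\infty\le1/2$. Thus these bounds hold for all $t$.

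Finally, (9) gives

$$L\Delta t\,\|b-A\hat x_L\|\le\frac{\|P_L\|}{\omega}+\frac32\sqrt n\le37\sqrt n .$$

Substituting $1/\Delta t=10\sqrt\kappa\,\|b\|$ completes the proof. ■

### C.2 Proof of Theorem 5.3

Let $\nu=1/\sqrt{\kappa n}$ and $\beta=\nu b/\|b\|$. Let $x^*$ be an $\ell_1$ minimizer for $Ax=\beta$. Then $\nu\le\|x^*\|_1\le1$. Put

$$J=\Big\lceil\frac6{\nu\epsilon}\Big\rceil,\qquad H=\Big\lceil\log_2\frac{10nJ^2}{\nu}\Big\rceil,\qquad K=\Big\lceil\frac{2\sqrt n}{\nu\epsilon}\Big\rceil .$$

*The iteration.* Start from $x_0=0$ and $y_0=0$. For $0\le j<J$, compute

$$\tilde x=\arg\min_{\|x\|_\infty\le1}\ \nu\|x\|_1-\langle A^\intercal(y_j+\beta-Ax_j),x\rangle+\tfrac12\|x-x_j\|^2 .$$

Round each entry of $\tilde x$ toward zero to a number $\pm\sum_{l=1}^Hd_l2^{-l}$ with $d_l\in\{0,1\}$. The error per entry is at most $2^{-H}$. Call the result $x_{j+1}$, and set $y_{j+1}=y_j+\beta-Ax_{j+1}$.

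Let $E(x,y)=\frac12\|y\|^2+\frac12\langle x-x^*,(I-C)(x-x^*)\rangle$, which is nonnegative. Let $\tilde y=y_j+\beta-A\tilde x$. The optimality condition for $\tilde x$, tested against $x^*$, gives

$$\begin{aligned}\nu(\|\tilde x\|_1-\|x^*\|_1)&\le-\langle\tilde y,\tilde y-y_j\rangle-\langle\tilde x-x^*,(I-C)(\tilde x-x_j)\rangle\\&\le E(x_j,y_j)-E(\tilde x,\tilde y).\end{aligned}$$

Rounding does not increase the $\ell_1$ norm. It changes $\sqrt{2E}$ by at most $\sqrt n\,2^{-H}$. Since all iterates lie in $[-1,1]^n$, we have $\sqrt{2E(\tilde x,\tilde y)}\le4\sqrt n\,J$. So rounding increases $E$ by at most $5nJ2^{-H}\le\nu/(2J)$.

Let $\bar x=\frac1J\sum_{j=1}^Jx_j$. Summing over $j$ gives

$$\nu J(\|\bar x\|_1-\|x^*\|_1)+\tfrac12\|y_J\|^2\le\tfrac12\|x^*\|^2+\tfrac\nu2\le\|x^*\|_1 .\tag{11}$$

In particular, $\|\bar x\|_1\le(1+\epsilon)\|x^*\|_1$.

Since $y_J=J(\beta-A\bar x)$, the vector $\bar x+A^\dagger y_J/J$ solves $Ax=\beta$. Hence $\nu J(\|x^*\|_1-\|\bar x\|_1)\le\|y_J\|$. With (11), this gives $\frac12\|y_J\|^2-\|y_J\|\le1$, so $\|y_J\|\le3$. Thus $\|A\bar x-\beta\|\le\epsilon\nu/2$.

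*The network.* The minimization separates over coordinates. So neuron $i$ can carry out its part if it knows $(A^\intercal\beta)_i$ and the numbers $(Cx_j)_i$. It learns the former from one silent step. In each iteration, every neuron sends its $H$ signed digits as spikes, following each spike by its negative. Neuron $i$ recovers $(Cx_j)_i$ as a linear combination of its inputs. These $2H$ steps leave the net counts unchanged.

In the last $K$ steps, neuron $i$ fires $\lfloor K|\bar x_i|\rfloor$ spikes with the sign of $\bar x_i$. Let $L=1+2HJ+K$. Then $S_L/K$ is within $\sqrt n/K\le\epsilon\nu/2$ of $\bar x$, and its $\ell_1$ norm is no larger. So it is an $\epsilon$-solution for $\beta$. With $\Delta t=K\nu/(L\|b\|)$, the firing rate $\hat x_L$ is an $\epsilon$-solution for $b$. The bound on $L$ follows from $H=O(\log(\kappa n/\epsilon))$. ■
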